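\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{A Short Stability Proof for the DISQUO Switch Scheduler under Bernoulli Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DISQUO is a randomized scheduler for crosspoint buffered switches, due to Ye, Shen and Panwar. Their main theorem says that it stabilizes the switch under any admissible Bernoulli traffic, when the weights are concave, unbounded and sublogarithmic in the queue lengths. The existing proofs of such results bound a mixing time and show that the schedule stays near equilibrium. In this paper, we replace that analysis with a counting argument: the number of times a process leaves a set and the number of times it enters the set differ by at most one. Under the same assumptions, the proof bounds every moment of the queue lengths uniformly in time. It also applies when the weights make no use of the largest queue length in the switch, which proves the conjecture of Ye, Shen and Panwar for Bernoulli traffic.
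\end{abstract}

\section{Introduction}
A high-speed packet switch has to choose a matching between its inputs and outputs in every time slot. Choosing a \emph{maximum weight matching} (MWM) gives $100\%$ throughput \cite{te,mckeown}, but it requires a central scheduler and a large amount of computation. This has motivated randomized algorithms in which each port makes a simple local update.

One family of such algorithms comes from wireless networks. It runs Glauber dynamics on the set of schedules, with weights that grow slowly with the queue lengths \cite{rss,ss,qcsma,gs}. Ye, Shen and Panwar \cite{ysp} adapted the idea to crosspoint buffered switches. Their main theorem states that the resulting algorithm, DISQUO, is stable for any admissible Bernoulli traffic.

The proof in \cite{ysp} follows Rajagopalan, Shah and Shin \cite{rss} and Ghaderi and Srikant \cite{gs}. It bounds a spectral gap by the conductance inequality, tracks a moving stationary distribution in $\chi^2$ distance, applies the Gibbs variational principle, and then quotes a stability criterion from \cite{esp}. Shah and Shin \cite{ss} combine a mixing analysis with a direct Lyapunov argument. Suk and Shin \cite{suk} obtain a simpler analysis by changing the algorithm so that its weights are updated rarely, but they still need the chain to converge between updates. In all these proofs, every weight has to be almost constant during one mixing time. Short queues violate this, so the weights are given a floor that depends on the longest queue. That the floor can be dropped is suggested in \cite{gs} and is Conjecture~1 of \cite{ysp}. Shah, Shin and Tetali \cite{sst} avoid global information with a different algorithm, in which nodes learn the weights of their neighbors.

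Our observation is that the schedule does not have to be close to equilibrium. Let $w$ be the largest weight. In equilibrium, a schedule whose weight falls short of the maximum by $\delta w$ has probability at most $e^{-\delta w}$. We can therefore afford to overestimate its frequency by a factor of $e^{o(w)}$. An estimate this crude follows from counting the crossings of a cut, and it allows every weight to move by $o(w)$ in a way that depends on the past.

This gives a proof with no eigenvalues, mixing times or distances between distributions. Apart from elementary probability, the only result quoted is the Birkhoff--von Neumann theorem. The floor plays no role, so the same proof establishes the conjecture, for the traffic and the weight functions considered in \cite{ysp}. We know of no earlier proof of it.

Several ingredients are borrowed. The reversibility of parallel updates appears in \cite{qcsma,ysp}. The Lyapunov function, and its use over a window of state-dependent length, appear in \cite{ss,sst,suk}. Lemma~\ref{lem:cut} is a finite-time, non-Markov form of the known fact that multiplicative changes in the transition probabilities cause multiplicative changes in the stationary distribution \cite{ocinneide,sv}. That fact was used to handle collisions in \cite{collisions,sst}, through the Markov chain tree theorem and together with a mixing analysis. Long-run frequencies under adaptive perturbations are studied in \cite{zuckerman}. Our last step uses two standard devices: adding the elapsed time to a Lyapunov function \cite{aim}, and decomposing at the last visit to a level \cite{pr}.

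Section~\ref{sec:prelim} contains the counting lemma. Section~\ref{sec:disquo} describes DISQUO and proves its stability. Section~\ref{sec:disc} discusses the scope of the result, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Flow Across a Cut}
Let $P$ be a transition matrix on a set $\Omega$ of $m$ states, with a stationary distribution $\pi>0$.

\begin{definition}
A \emph{cut} is a nonempty proper subset $S$ of $\Omega$. Its \emph{flow} is
\[
\Phi(S)=\sum_{x\in S,\ y\notin S}\pi(x)P(x,y).
\]
\end{definition}

We have $\Phi(S)=\Phi(\Omega\setminus S)$, since by stationarity both are equal to $\pi(S)-\sum_{x,y\in S}\pi(x)P(x,y)$.

\subsection{Occupation Time}
The process in the following lemma need not be a Markov chain.

\begin{lemma}
\label{lem:cut}
Let $\kappa\ge1$, and let $T$ be a positive integer with $T\Phi(S)\ge1$ for every cut $S$. Let $Z_0,\dots,Z_T$ be random states such that
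\begin{equation}
\label{eq:comparable}
\kappa^{-1}P(x,y)\le \Pr\{Z_{t+1}=y\mid Z_t=x\}\le\kappa P(x,y)
\end{equation}
whenever $t<T$ and $\Pr\{Z_t=x\}>0$. Then, for all $x$,
\[
\mu(x):=\frac1T\sum_{t=0}^{T-1}\Pr\{Z_t=x\}\le(2\kappa^2)^m\,\pi(x).
\]
\end{lemma}

\begin{IEEEproof}
Number the states $x_1,\dots,x_m$ so that the ratios $r_k=\mu(x_k)/\pi(x_k)$ are nondecreasing. Since $\mu$ and $\pi$ both sum to one, $r_1\le1$.

For $k<m$, let $S=\{x_{k+1},\dots,x_m\}$. By Eq.~(\ref{eq:comparable}), the expected number of exits from $S$ is at least $T\kappa^{-1}r_{k+1}\Phi(S)$, and the expected number of entries into $S$ is at most $T\kappa r_k\Phi(\Omega\setminus S)$. Exits and entries alternate, so
\[
T\kappa^{-1}r_{k+1}\Phi(S)\le T\kappa r_k\Phi(S)+1 .
\]
Hence $r_{k+1}\le\kappa^2r_k+\kappa$, and $r_k\le(2\kappa^2)^{k-1}$ by induction.
\end{IEEEproof}

\section{Stability of DISQUO in a Crosspoint Buffered Switch}
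\label{sec:disquo}
In this section, we first recall the model of \cite{ysp}. We then use Lemma~\ref{lem:cut} to compare DISQUO with MWM over a window of slots, and deduce stability.

\subsection{Crosspoint Buffered Switch}
The switch has $N$ inputs and $N$ outputs. Each crosspoint $(i,j)$ has a \emph{virtual output queue} (VOQ) at input $i$ and a one-cell buffer in the fabric. At the start of slot $n\ge0$, they hold $Q_{ij}(n)$ and $B_{ij}(n)$ cells, respectively. We write $Q_{\max}(n)=\max_{i,j}Q_{ij}(n)$.

During a slot, each input may move one cell into an empty crosspoint buffer, and then each output may remove one cell from a crosspoint buffer. Finally, $A_{ij}(n)\in\{0,1\}$ cells arrive at VOQ $(i,j)$. The matrices $\bA(n)$ are i.i.d.\ with mean $\boldsymbol\lambda=[\lambda_{ij}]$.

\begin{definition}
The traffic is \emph{admissible} if, for some $\epsilon\in(0,1)$,
\begin{equation}
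\label{eq:adm}
\max_i\sum_j\lambda_{ij}\le1-\epsilon,\qquad
\max_j\sum_i\lambda_{ij}\le1-\epsilon .
\end{equation}
The switch is \emph{stable} if $\limsup_{n\to\infty}E\|\bQ(n)\|<\infty$, where $\|\bQ\|=(\sum_{i,j}Q_{ij}^2)^{1/2}$.
\end{definition}

A \emph{schedule} is a $0$--$1$ matrix with at most one $1$ in each row and each column. Let $\cX$ be the set of schedules, and $m=|\cX|$. For a matrix $\bW\ge0$, let
\[
\bW\cdot x=\sum_{i,j}W_{ij}x_{ij},\qquad W^*=\max_{x\in\cX}\bW\cdot x .
\]
By the Birkhoff--von Neumann theorem, a nonnegative matrix whose row and column sums are at most one is a convex combination of schedules. Thus Eq.~(\ref{eq:adm}) gives
\begin{equation}
\label{eq:bvn}
\bW\cdot\boldsymbol\lambda\le(1-\epsilon)W^* .
\end{equation}

\subsection{DISQUO Scheduling Algorithm}
\label{sec:alg}
\begin{definition}
\label{def:f}
A \emph{weight function} is a nondecreasing, concave, unbounded function $f$ on $[0,\infty)$ with $f(0)=0$ and $f(z)=o(\log z)$ as $z\to\infty$.
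\end{definition}

This includes all the functions of \cite{ysp}. These are increasing, concave and unbounded, and have the form $\log(1+z)/g(z)$ with $g\ge1$ and $g(z)\to\infty$. Every weight function is subadditive, so
\begin{equation}
\label{eq:subadd}
|f(a)-f(b)|\le f(|a-b|).
\end{equation}

Fix $\eta$ with $0\le\eta<\epsilon/N$. The weights in slot $n$ are
\begin{equation}
\label{eq:weights}
W_{ij}(n)=\max\{f(Q_{ij}(n)),\ \eta f(Q_{\max}(n))\}.
\end{equation}
The main theorem of \cite{ysp} concerns $\eta=\epsilon/(2N^2)$, and the conjecture concerns $\eta=0$. The schedule $\bX(n)$ is obtained from $\bX(n-1)$ as follows.

\medskip
\noindent\begin{tabular}{p{3.2in}}
\textbf{Basic DISQUO Algorithm} \cite{ysp}\\
\hline
1) Take a uniformly random permutation $\bH(n)$, viewed as a set of $N$ crosspoints. Call $(i,j)\in\bH(n)$ \emph{unblocked} if $\bX(n-1)$ uses no other crosspoint in row $i$ or column $j$.\\
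2) Each unblocked crosspoint independently sets $X_{ij}(n)=1$ with probability $e^{W_{ij}(n)}/(1+e^{W_{ij}(n)})$, and $X_{ij}(n)=0$ otherwise. All other entries are unchanged.\\
3) If $X_{ij}(n)=1$, input $i$ moves a cell into buffer $(i,j)$ if it can, and then output $j$ empties that buffer. Ports not matched by $\bX(n)$ are \emph{free} and may make any feasible transfer.\\
\hline
\end{tabular}
\medskip

The initial values $\bQ(0)$, $\mathbf B(0)$ and $\bX(-1)\in\cX$ are fixed and arbitrary. Let $\cF_n$ be generated by everything that happens before slot $n$, together with $\bH(n)$. The coin tosses and arrivals of slot $n$ use randomness independent of $\cF_n$, and $\bH(n+1)$ is independent of $(\cF_n,\bX(n))$. The free ports in slot $n$ may consult the past and, as in \cite{ysp}, the next permutation $\bH(n+1)$.

Let $Y_{ij}(n)=Q_{ij}(n)+B_{ij}(n)$, and let $D_{ij}(n)\in\{0,1\}$ be the number of cells that leave buffer $(i,j)$ in slot $n$. Whatever the free ports do,
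\begin{equation}
\label{eq:dyn}
\begin{gathered}
Y_{ij}(n+1)=Y_{ij}(n)+A_{ij}(n)-D_{ij}(n),\\
D_{ij}(n)\ge X_{ij}(n)\quad\text{if }Y_{ij}(n)>0 .
\end{gathered}
\end{equation}
Each of $Q_{ij}$, $Y_{ij}$ and $Q_{\max}$ changes by at most one per slot.

\subsection{Stationary Distribution}
Let $P^{\bH}_{\bW}$ be the transition matrix of step 2 for a fixed permutation $\bH$ and fixed weights $\bW$. Let $P_{\bW}$ be its average over the $N!$ permutations.

\begin{lemma}
\label{lem:kernel}
Suppose that $0\le W_{ij}\le w$ for all $i,j$.
\begin{enumerate}
\item[(a)] The distribution $\pi_{\bW}(x)\propto e^{\bW\cdot x}$ on $\cX$ is stationary for every $P^{\bH}_{\bW}$, and hence for $P_{\bW}$.
\item[(b)] If $|W'_{ij}-W_{ij}|\le d$ for all $i,j$, then entrywise
\[
e^{-Nd}P^{\bH}_{\bW}\le P^{\bH}_{\bW'}\le e^{Nd}P^{\bH}_{\bW}.
\]
\item[(c)] Under $P_{\bW}$, every cut has flow at least $(Nm2^Ne^{2Nw})^{-1}$.
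\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $U\subseteq\bH$ be the set of crosspoints that are unblocked in state $x$. If $y$ agrees with $x$ outside $U$, then
\begin{equation}
\label{eq:kernel}
P^{\bH}_{\bW}(x,y)=\prod_{(i,j)\in U}\frac{e^{W_{ij}y_{ij}}}{1+e^{W_{ij}}},
\end{equation}
and otherwise $P^{\bH}_{\bW}(x,y)=0$.

(a) No two crosspoints of $\bH$ share a row or a column. So a matrix $y$ that agrees with $x$ outside $U$ is a schedule, and it has the same unblocked set $U$. By Eq.~(\ref{eq:kernel}), $e^{\bW\cdot x}P^{\bH}_{\bW}(x,y)$ is then symmetric in $x$ and $y$, which is detailed balance.

(b) There are at most $N$ factors in Eq.~(\ref{eq:kernel}), and the logarithm of each has derivative in $[-1,1]$ with respect to $W_{ij}$.

(c) Any schedule can be emptied one crosspoint at a time. So for every cut $S$, there are $x\in S$ and $y\notin S$ that differ in a single crosspoint. That crosspoint lies in $\bH$ with probability $1/N$, and it is then unblocked. Each factor in Eq.~(\ref{eq:kernel}) is at least $1/(2e^w)$, so $P_{\bW}(x,y)\ge N^{-1}(2e^w)^{-N}$. Also, $\pi_{\bW}(x)\ge(me^{Nw})^{-1}$. The product of these bounds is the stated one.
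\end{IEEEproof}

\subsection{Average Schedule Weight}
Fix a slot $n$, and write
\[
q=Q_{\max}(n),\qquad w=f(q),\qquad \bW=\bW(n).
\]
The largest entry of $\bW$ is $w$, so $W^*\ge w$. We follow the switch for a window of
\[
T=T(q)=\lceil Nm2^Ne^{2Nw}\rceil
\]
slots. All these quantities are determined by $\cF_n$. Below, $o(\cdot)$ and $O(\cdot)$ refer to $q\to\infty$. They stand for deterministic bounds that do not depend on $n$ or on the history.

Since $\log T=O(w)$ and $f(z)=o(\log z)$, we have
\begin{equation}
\label{eq:scales}
f(T)=o(w),\qquad T=q^{o(1)} .
\end{equation}
This is the only use of the sublogarithmic growth of $f$.

\begin{lemma}
\label{lem:avg}
The schedules in the window satisfy
\[
\frac1T\sum_{t=n}^{n+T-1}E[\bW\cdot\bX(t)\mid\cF_n]\ge W^*-o(w).
\]
\end{lemma}

\begin{IEEEproof}
All probabilities are conditional on $\cF_n$. For $n\le t<n+T$,
\begin{multline*}
\Pr\{\bX(t)=x,\ \bX(t+1)=y\}\\
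=E\Big[\mathbf 1_{\{\bX(t)=x\}}P^{\bH(t+1)}_{\bW(t+1)}(x,y)\Big].
\end{multline*}
No queue moves by more than $T$ in the window. By Eqs.~(\ref{eq:subadd}) and (\ref{eq:weights}), $|W_{ij}(t+1)-W_{ij}|\le f(T)$ on every sample path. By Lemma~\ref{lem:kernel}(b), replacing $\bW(t+1)$ with $\bW$ changes the expectation by a factor of at most $\kappa=e^{Nf(T)}$ in either direction. After the replacement, it equals $\Pr\{\bX(t)=x\}P_{\bW}(x,y)$, because $\bH(t+1)$ is independent of $(\cF_n,\bX(t))$.

Thus $\bX(n),\dots,\bX(n+T)$ satisfy Eq.~(\ref{eq:comparable}) with $P=P_{\bW}$. By Lemma~\ref{lem:kernel}(a) and (c), Lemma~\ref{lem:cut} applies and gives
\[
\mu(x)\le(2\kappa^2)^m\pi_{\bW}(x)\le(2\kappa^2)^me^{\bW\cdot x-W^*}.
\]
By Jensen's inequality,
\begin{align*}
\sum_x\mu(x)(W^*-\bW\cdot x)
&\le\log\sum_x\mu(x)e^{W^*-\bW\cdot x}\\
&\le\log(m2^m)+2mNf(T),
\end{align*}
which is $o(w)$ by Eq.~(\ref{eq:scales}).
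\end{IEEEproof}

\subsection{System Stability}
Define the Lyapunov function
\[
L(n)=\sum_{i,j}F(Y_{ij}(n)),\qquad F(z)=\int_0^zf(v)\,dv .
\]

\begin{lemma}
\label{lem:drift}
There is a constant $q_0$ such that, whenever $Q_{\max}(n)\ge q_0$,
\[
E[L(n+T)-L(n)\mid\cF_n]\le-2T .
\]
\end{lemma}

\begin{IEEEproof}
Let $n\le t<n+T$. For one crosspoint, with the subscripts omitted,
\begin{align*}
F(Y(t+1))&-F(Y(t))\\
&\le f(Y(t))\,(A(t)-D(t))+f(1)\\
&\le f(Y(t))\,(A(t)-X(t))+f(1)\\
&\le f(Q(n))\,(A(t)-X(t))+2f(T).
\end{align*}
The first step uses Eq.~(\ref{eq:subadd}) on an interval of length at most one. The second uses Eq.~(\ref{eq:dyn}) and $f(0)=0$. The third uses Eq.~(\ref{eq:subadd}) and $|Y(t)-Q(n)|\le T$.

We have $W_{ij}-\eta w\le f(Q_{ij}(n))\le W_{ij}$, and a schedule uses at most $N$ crosspoints. Summing over the crosspoints therefore gives
\begin{multline*}
L(t+1)-L(t)\le\bW\cdot\bA(t)-\bW\cdot\bX(t)\\
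+N\eta w+2N^2f(T).
\end{multline*}
Now average over $t$, and apply Eq.~(\ref{eq:bvn}), Eq.~(\ref{eq:scales}) and Lemma~\ref{lem:avg}:
\begin{align*}
\tfrac1TE[L(n+T)-L(n)\mid\cF_n]
&\le-\epsilon W^*+N\eta w+o(w)\\
&\le-(\epsilon-N\eta)w+o(w).
\end{align*}
Since $N\eta<\epsilon$, this tends to $-\infty$ as $q\to\infty$.
\end{IEEEproof}

It remains to pass from a drift over windows to a bound in every slot.

\begin{thm}
\label{thm:main}
Let the Bernoulli i.i.d.\ traffic satisfy Eq.~(\ref{eq:adm}), let $f$ be a weight function as in Definition~\ref{def:f}, and let $0\le\eta<\epsilon/N$. Then under DISQUO, from any initial state,
\[
\sup_{n\ge0}E\|\bQ(n)\|^b<\infty\qquad\text{for every integer }b\ge1 .
\]
In particular, the switch is stable.
\end{thm}

\begin{IEEEproof}
Let $p=b+2$. For the window that starts at slot $n$, put $\Delta=L(n+T)-L(n)+T$. By Eq.~(\ref{eq:scales}),
\[
|\Delta|\le N^2Tf(q+1+T)+T=q^{o(1)},
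\]
while $L(n)\ge F(q)\ge q$ for large $q$. Together with Lemma~\ref{lem:drift}, this gives an integer $R\ge Q_{\max}(0)$ such that $Q_{\max}(n)\ge R$ implies
\[
E[\Delta\mid\cF_n]\le-1,\qquad 2^p(1+\Delta^2)\le L(n).
\]
In that case, any $u\ge L(n)$ satisfies $|\Delta|\le u$, and the binomial theorem gives
\begin{align*}
(u+\Delta)^p&\le u^p+pu^{p-1}\Delta+2^pu^{p-2}\Delta^2\\
&\le u^p+u^{p-1}(p\Delta+1).
\end{align*}
If $u$ is also determined by $\cF_n$, it follows that
\begin{equation}
\label{eq:super}
E[(u+\Delta)^p\mid\cF_n]\le u^p .
\end{equation}

We next show that long excursions above $R$ are rare. For $s\ge0$ and $\ell\ge1$, let $G_{s,\ell}$ be the event that $Q_{\max}(s)=R$ and $Q_{\max}(t)\ge R$ for $s\le t\le s+\ell$. Place windows end to end, starting at $\tau_0=s$:
\[
\tau_{k+1}=\begin{cases}
\tau_k+T(Q_{\max}(\tau_k))&\text{if }Q_{\max}(\tau_k)\ge R,\\
\tau_k&\text{otherwise.}
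\end{cases}
\]
Each $\tau_k$ is a bounded stopping time. Let $V_k=L(\tau_k)+\tau_k-s$. Applying Eq.~(\ref{eq:super}) with $u=V_k$ on each event $\{\tau_k=n,\ Q_{\max}(n)\ge R\}$ shows that $V_k^p$ is a supermartingale with respect to $\cF_{\tau_k}$.

If $Q_{\max}(s)=R$, then $V_0\le C:=N^2F(R+1)$. On $G_{s,\ell}$, the sequence $\tau_k$ increases strictly until it passes $s+\ell$, so $V_\ell\ge\tau_\ell-s\ge\ell$. By Markov's inequality,
\[
\Pr\{G_{s,\ell}\}\le(C/\ell)^p .
\]

Finally, suppose that $Q_{\max}(n)>R$. The integer $Q_{\max}$ starts at or below $R$ and moves by at most one per slot. So there is a last slot $n-\ell$ before $n$ at which it equals $R$. Then $G_{n-\ell,\ell}$ occurs, and $Q_{\max}(n)-R\le\ell$. Hence, for every $n$,
\[
E\big[\max\{Q_{\max}(n)-R,0\}^b\big]
\le\sum_{\ell=1}^{n}\ell^b\Big(\frac C\ell\Big)^{b+2}\le2C^{p}.
\]
Since $\|\bQ(n)\|\le NQ_{\max}(n)$, the theorem follows.
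\end{IEEEproof}

With $b=1$ and $\eta=\epsilon/(2N^2)$, this is Theorem~2 of \cite{ysp}. With $b=1$ and $\eta=0$, it is their Conjecture~1 for Bernoulli traffic. In the second case, the algorithm needs to know neither $Q_{\max}$ nor $\epsilon$.

\section{Discussions}
\label{sec:disc}
Like the analysis in \cite{ysp}, Theorem~\ref{thm:main} concerns the schedules produced by the basic update rule of Section~\ref{sec:alg}. That paper also describes how the ports can carry out the rule by signaling through the crosspoint buffers. We have not re-examined this signaling.

For implementation, \cite{ysp} suggests replacing the random permutations with a Hamiltonian walk, which cycles through all $N!$ permutations in a fixed order. Theorem~\ref{thm:main} holds for this variant too, because Lemma~\ref{lem:cut} does not require reversibility. The proof is in the Appendix.

The constants in our proof are poor. The error term in Lemma~\ref{lem:avg} is proportional to the number of schedules, so the proof gives no useful estimate of the delay.

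\section{Conclusion}
\label{sec:concl}
In this paper, we gave an elementary proof that DISQUO is stable under admissible Bernoulli traffic, for concave, unbounded, sublogarithmic weight functions. Counting the crossings of $m-1$ cuts takes the place of the mixing time analysis. The same proof bounds all moments of the queue lengths, and shows that the largest queue length can be left out of the weights.

\appendix[Proof for the Hamiltonian Walk]
Let $\bH(n)$ be deterministic with period $M=N!$, visiting each permutation once per period. Take the window length
\[
T=MT_0,\qquad T_0=\lceil me^{Nw}(2e^w)^{NM}\rceil .
\]
We still have $\log T=O(w)$, so Eq.~(\ref{eq:scales}) holds. The proofs of Lemma~\ref{lem:drift} and Theorem~\ref{thm:main} depend on the choice of permutations only through Lemma~\ref{lem:avg}, so it is enough to prove that lemma again.

Condition on $\cF_n$, fix $a\in\{0,\dots,M-1\}$, and let
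\[
P=P_{\bW}^{\bH(n+a+1)}\cdots P_{\bW}^{\bH(n+a+M)} .
\]
By Lemma~\ref{lem:kernel}(a), $\pi_{\bW}$ is stationary for $P$. Suppose that the schedules $x$ and $y$ differ in a single crosspoint. The chain can stay at $x$ until the first permutation that contains this crosspoint, move to $y$, and stay there. By Eq.~(\ref{eq:kernel}), $P(x,y)\ge(2e^w)^{-NM}$. As in Lemma~\ref{lem:kernel}(c), every cut then has flow at least $1/T_0$.

Let $Z_k=\bX(n+a+kM)$ for $0\le k\le T_0$. Up to slot $n+2T$, all weights are within $f(2T)$ of $\bW$. Apply Lemma~\ref{lem:kernel}(b) to each of the $M$ steps from $Z_k$ to $Z_{k+1}$, conditioning successively, and sum over the intermediate schedules. This gives Eq.~(\ref{eq:comparable}) with $\kappa=e^{NMf(2T)}$.

Lemma~\ref{lem:cut} and Jensen's inequality, used as in Lemma~\ref{lem:avg}, now give
\[
\frac1{T_0}\sum_{k=0}^{T_0-1}E[\bW\cdot Z_k\mid\cF_n]\ge W^*-\log\big(m(2\kappa^2)^m\big).
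\]
The last term is $o(w)$, since $f(2T)\le2f(T)$. Averaging over $a$ counts each slot of the window exactly once, which proves Lemma~\ref{lem:avg} for the Hamiltonian walk. \hfill$\blacksquare$

\end{document}
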